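# HOMOPHILY IN PLACE OF LABELS: IDENTIFICATION, MINIMAX RATE AND CLUSTERING IN SPARSE NETWORKS WITH NODAL COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Network-supervised dimension reduction presumes that a homophilous network can stand in for unobserved community labels. We study when it can, without a block model. Nodes carry i.i.d. covariates and labels, with a known number of communities. Edges are conditionally independent, with arbitrary probabilities in $[ad/n,Md/n]$ within communities and at most $bd/n$ between them, where $b<a$. Suppose that every community, except possibly one, has posterior odds above $\Lambda=(M-b)/(a-b)$ on some covariate set of positive probability. Then the joint law of covariates and labels can be estimated consistently, up to relabeling, from one network of arbitrarily small constant average degree. The threshold $\Lambda$ cannot be lowered in general. When the within- and between-community probabilities range over bands of equal positive width and $1\le d=o(\log n)$, the minimax error over nondegenerate classes with a uniform odds margin is $(1-1/\Lambda)^{(1/2+o(1))D_n}$, where $D_n\log(D_n/d)=\log n$. Finally, consider bounded-degree graphon models satisfying the homophily and odds conditions. A single, computationally inefficient clustering rule is asymptotically as accurate as an oracle that knows the model and observes any fixed fraction $\gamma<1$ of the nodes.

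*Key words and phrases:* Community detection, Homophily, Kernel discriminant analysis, Minimax rate, Nonlinear dimension reduction.

## 1. Introduction

When the nodes of a network carry covariates, the edges can supervise the analysis of those covariates. Zhao et al. (2022) developed this idea for linear dimension reduction. Wang, Zheng and Zhao (in press) developed a nonlinear version, Net-NDR, motivated by homophily alone. They showed that its population directions coincide with those of kernel discriminant analysis (KDA), which requires community labels. This suggests that a homophilous network can replace labels altogether.

Two gaps separate their result from that conclusion. First, the equivalence is proved under a degree-corrected block model, although the method is meant to avoid such models. Second, it concerns population quantities, and does not say how accurately any method can imitate a supervised one. Both gaps matter most in sparse networks, where one generally cannot recover the labels first and then use them.

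We address both gaps under bounds on the edge probabilities. Within these bounds, the probabilities may depend arbitrarily on covariates and latent variables. There are three main results, under the assumptions of Section 2.1.

First, we find the threshold for identification (Theorem 1). If the posterior odds exceed $\Lambda$ somewhere, the network yields *synthetic labels* that are asymptotically unbiased for the true ones. The informative regions need not be known, and the network may be far below the Kesten–Stigum threshold. When the odds only reach $\Lambda$, consistent estimation can be impossible.

Second, for bands of equal width, we determine the minimax rate, including the constant in its exponent (Theorem 2). It is governed by the *maximum* degree, and at bounded average degree it equals $n^{-\Theta(1/\log\log n)}$. It is attained in almost linear time when the class is known, and it also applies to the KDA direction.

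Third, for bounded-degree graphon models, we construct one community detection rule that competes with the Bayes rule of every admissible model (Theorem 3).

### 1.1 Related works

**Homophily without a block model.** Bounds like ours define the semirandom and nonhomogeneous models of Feige and Kilian (2001), Guédon and Vershynin (2016), Liu and Moitra (2022) and Bhaskara et al. (2024). These works recover labels from the graph alone and need a sufficiently strong graph signal.

**Covariates and latent classes.** Yan and Sarkar (2021) and Lu and Sen (2023) combine sparse block models with mixture covariates. Le Minh (2026) estimates a population parameter without label recovery in a heterogeneous Gaussian version. Nonparametric identification of latent classes usually rests on conditional independence given the class (Blum and Mitchell, 1998; Hall and Zhou, 2003; Allman et al., 2009), or on unbounded posterior odds (Scott et al., 2013). We assume neither.

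**Borrowed tools.** We use replicator dynamics (Pavan and Pelillo, 2007), tree counts (Bickel et al., 2011), color coding (Alon et al., 1995), selection by pairwise tests (Birgé, 2006) and unbiased surrogates for labels (Natarajan et al., 2013). The duality between polynomial approximation and moment matching follows Lepski et al. (1999) and Cai and Low (2011). We also use the second moment method of Mossel et al. (2015), mixture bounds as in Yang and Barron (1999), and Gibbs estimators as in Catoni (2007).

### 1.2 Organization and notations

Section 2 describes the procedures, Section 3 states the theorems, and Section 4 treats KDA and Net-NDR. All proofs are in the Supplementary Materials below. The paper is theoretical, and the constants in its procedures are not optimized.

**Notations.** Let $[K]=\{1,\dots,K\}$ and let $\mathbb I$ denote an indicator. For $f\in\mathbb R^n$, put $\langle f\rangle=n^{-1}\sum_i f(i)$. Vectors are multiplied entrywise, and a function $g$ on $\mathbb R^p$ is identified with $(g(X_i))_{i\le n}$. The letter $\rho$ denotes a permutation of $[K]$. The letter $\kappa$ denotes constants that do not depend on $n$ or $d$.

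## 2. Methodology

### 2.1 Data and assumptions

Let $(X_i,C_i)\in\mathbb R^p\times[K]$ be i.i.d., with $K\ge2$ known and $\pi_t=P(C=t)>0$. We observe the $X_i$ and an undirected network with edge indicators $w_{ij}$. The scale $d=d_n\ge1$ is known. For bounded average degree, take $d=1$.

**Assumption 1 (Homophily).** *There are constants $0\le b<a\le M$ and a random symmetric matrix $(\theta_{ij})$, which may depend on all covariates and labels, such that*
$$a\le\theta_{ij}\le M\ \text{ if } C_i=C_j,\qquad 0\le\theta_{ij}\le b\ \text{ if } C_i\ne C_j.\tag{2.1}$$
*Given the design $\{(X_i,C_i),\theta_{ij}\}$, the $w_{ij}$, $i<j$, are independent Bernoulli$(d\theta_{ij}/n)$ variables.*

We set $\theta_{ii}=a$. Dependence among edges through shared latent variables is allowed. Put
$$\Lambda=\frac{M-b}{a-b}.$$

**Assumption 2 (Odds).** *For every $t\in[K]$, with at most one exception, the event $P(C=t\mid X)>\Lambda P(C\ne t\mid X)$ has positive probability.*

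Our target is the joint law of $(X,C)$, described by $P_tf=E[f(X)\mathbb I(C=t)]$. Call a pointwise separable class $\mathcal F$ of $[-1,1]$-valued functions *learnable* if there are $\kappa$ and $\beta\in(0,1/2)$ such that
$$E\sup_{f\in\mathcal F}\Big|\sum_{i\le N}\sigma_if(x_i)\Big|\le\kappa N^{1-\beta}\tag{2.2}$$
for all $N$ and $x_1,\dots,x_N$. Here the $\sigma_i$ are independent random signs. Examples are VC classes, Hölder balls on bounded sets, and the unit ball of an RKHS whose kernel is bounded by one. The loss is
$$\ell_{\mathcal F}(\hat P)=1\wedge\min_\rho\max_t\sup_{f\in\mathcal F}|\hat P_{\rho(t)}f-P_tf|.$$

### 2.2 Tree features under the homophily principle

Write $e_t(i)=\mathbb I(C_i=t)$ and $(\Theta f)(i)=n^{-1}\sum_j\theta_{ij}f(j)$. Let $T$ be a rooted tree with $m$ non-root vertices, with a function $g_v:\mathbb R^p\to[0,1]$ attached to each vertex $v$. Its *tree feature* is
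$$F_T(i)=n^{-m}\sum_\iota\prod_v g_v(X_{\iota(v)})\prod_{uv\in T}\theta_{\iota(u)\iota(v)}.$$
The sum runs over all maps from the vertices to $[n]$ that send the root to $i$. A *tree polynomial* is a finite linear combination of tree features. Tree polynomials are closed under multiplication, by gluing roots, and under $\Theta$, by adding a new root.

Fix $\eta\in(0,1/2)$ and a finite set $\mathcal G$ of $[0,1]$-valued functions. A design is *$(\eta,\mathcal G)$-regular* if:

- (2.1) holds with $a-b\ge\eta$ and $M\le1/\eta$;
- $\langle e_t\rangle\ge\eta$ for all $t$;
- for all $t$ but at most one, some $g\in\mathcal G$ satisfies $\langle ge_t\rangle-\Lambda\langle g(1-e_t)\rangle\ge\eta$.

The key observation is that the iteration $f\mapsto f\cdot\Theta f$, started at such a $g$, concentrates on community $t$.

**Proposition 1.** *For every $\eta,\mathcal G$ and $\epsilon'>0$, there is a finite list $\mathcal Q$ of $K$-tuples of tree polynomials, not depending on $n$, with the following property. For every regular design, each $q\in\mathcal Q$ takes values in the probability simplex, and some $q^*\in\mathcal Q$ satisfies $\max_t\|q^*_{\rho(t)}-e_t\|_\infty\le\epsilon'$ for some $\rho$.*

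To choose from the list, put $S_q(i,j)=\sum_tq_t(i)q_t(j)$ and
$$U(q,q')=\frac1{n^2}\sum_{i,j}S_q(i,j)\{1-S_{q'}(i,j)\}.$$
Define $V(q,q')$ in the same way, with the extra factor $\theta_{ij}$ in each summand. Let
$$H(q,q')=V(q,q')U(q',q)-V(q',q)U(q,q').$$
This compares the edge density on pairs joined only by $q$ with that on pairs joined only by $q'$. It is a polynomial in averages of tree features, because
$$V(q,q')=\sum_t\langle q_t\Theta q_t\rangle-\sum_{t,s}\langle q_tq'_s\Theta(q_tq'_s)\rangle,\qquad U(q,q')=\sum_t\langle q_t\rangle^2-\sum_{t,s}\langle q_tq'_s\rangle^2.$$

### 2.3 Estimation by synthetic labels

Assign the nodes independently to sets $A_1,A_2,R$ with probabilities $\alpha,\alpha,1-2\alpha$, where $\alpha\le1/4$. For each $m$, give the nodes independent uniform colors in $[m]$. Define
$$N_T(i)=\frac{m^m}{m!(\alpha d)^m}\sum_\iota\prod_vg_v(X_{\iota(v)})\prod_{uv\in T}w_{\iota(u)\iota(v)}.$$
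Here $\iota$ sends the root to $i$, and the other vertices to nodes of $A_1\setminus\{i\}$ with distinct colors.

Let $D_n>d$ solve $D_n\log(D_n/d)=\log n$. Put $\theta_0=(a+b)/2$, $\delta=(a-b)/2$ and $\Delta=M-a$.

**Algorithm 1: Synthetic labels**

*Step 1.* Estimate each required $\langle F_T\rangle$ by $(\alpha n)^{-1}\sum_{i\in A_2}N_T(i)$. Plug these in to estimate $H$ and the masses $\langle q_t\rangle$.

*Step 2.* Among the $q\in\mathcal Q$ whose estimated masses are all at least $\eta/2$, choose $\hat q$ maximizing $\min_{q'\in\mathcal Q}\hat H(q,q')$. If none qualifies, choose any $q$. Let $\hat m_t$ be the larger of $\eta/2$ and the estimated mass of $\hat q_t$.

*Step 3, basic version.* For $i\in R$, obtain $Y_{it}$ by replacing each $F_T$ in $\hat q_t$ with $N_T(i)$, and then clipping to $[-B,B]$.

*Step 3, sharp version.* Choose $\tau\in(0,1)$ and $\zeta\in(0,\delta)$, and put $k=\lfloor(1-\tau)D_n\rfloor$. Let $h_k$ be the best uniform approximation of $\mathbb I(x>\theta_0)$ by a polynomial of degree at most $k$ on
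$$\{x:\delta-\zeta\le|x-\theta_0|\le\delta+\Delta+\zeta\}.$$
Expand $h_k(\Theta\hat q_t/\hat m_t)$ in tree features, and obtain $Y_{it}$ by replacing each $F_T$ with $N_T(i)$.

*Output.* $\hat P_tf=\{(1-2\alpha)n\}^{-1}\sum_{i\in R}Y_{it}f(X_i)$.

Let $\mathcal A$ be the $\sigma$-field generated by the design, the split, the colors and the edges inside $A_1\cup A_2$. Given $\mathcal A$, the vector $Y_i$ depends only on the edges from $i$ to $A_1$. Hence the $Y_i$ are conditionally independent of each other and of the edges inside $R$.

**Proposition 2.** *Given $\eta,\mathcal G$ and $\epsilon\in(0,1)$, put $\alpha=\epsilon/8$. There are $\epsilon'$, $B\ge1$ and $n_0$ such that, for $n\ge n_0$ and every fixed regular design, the basic version satisfies*
$$\frac1nE\Big[n-|R|+\sum_{i\in R}\sum_t\big|E(Y_{i\rho(t)}\mid\mathcal A)-e_t(i)\big|\Big]\le\epsilon$$
*for some $\mathcal A$-measurable $\rho$.*

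To remove the tuning parameters, enumerate the dyadic cubes of $\mathbb R^p$. For $j\ge3$, *level $j$* is the basic version with $\eta=\epsilon=1/j$ and with $\mathcal G$ the indicators of the first $j$ cubes. Let $B_j,n_j$ be its constants. Choose $J_n\to\infty$ so slowly that, for large $n$, we have $J_n\le\log n$, $B_{J_n}\le\log n$ and $n_{J_n}\le n$.

### 2.4 Application to community detection

Let $\Pi$ be a distribution on $[K]^R$ that is invariant under relabeling. The *Gibbs rule* draws a labeling with probability proportional to
$$\Pi(c)\exp\Big(\frac{\epsilon}{B^2}\sum_{i\in R}Y_{ic_i}\Big),$$
and labels the other nodes arbitrarily.

A *rational block model* has finitely many node types, each with a label in $[K]$. Given $X$, its type probabilities are positive and rational. They are constant on each of finitely many disjoint dyadic cubes, and on the remainder of $\mathbb R^p$. Types $s,s'$ connect with probability $\min\{W'(s,s')/n,1/2\}$, where $W'$ is symmetric, positive and rational.

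Enumerate these models as $Q_1,Q_2,\dots$, viewed as laws of $(C_R,w_R)$ given $X_R$, and put $Q=\sum_l2^{-l}Q_l$. Take the nodewise plurality vote of $j$ independent draws from $Q(C_R\mid X_R,w_R)$, and relabel it uniformly at random. Call the resulting law $\Pi_j$.

**Algorithm 2: Model-free community detection**

*Step 1.* Run Algorithm 1 at level $J_n$, obtaining a set $R'$ and labels $Y'$.

*Step 2.* For each $3\le j\le J_n$, run level $j$ with fresh randomness on the subnetwork induced by $R'$. Apply the Gibbs rule with $\Pi_j$ to obtain $\hat C^{(j)}\in[K]^{R'}$.

*Step 3.* Apply the Gibbs rule with $Y'$ and the uniform distribution on the $\hat C^{(j)}$ and their relabelings.

## 3. Asymptotic analyses

### 3.1 The identification threshold

**Theorem 1.** *(i) Fix the law of $(X,C)$ and the constants $a,b,M$. Under Assumptions 1 and 2, Algorithm 1 at level $J_n$ satisfies $E\ell_{\mathcal F}(\hat P)\to0$ for every learnable $\mathcal F$. It uses only the data, $K$ and $d$.*

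*(ii) Let $K=2$, $d=1$, $0<M-a\le b$ and $(M-b)^2\le(a+b)/20$. There are two models with $X\in\{0,1\}$ that satisfy Assumption 1, and Assumption 2 with "$\ge$" in place of "$>$", such that no estimator is consistent under both for $\mathcal F=\{\mathbb I(x=0)\}$.*

Part (i) allows any $a>b$, and it covers networks with no giant component. The conditions of part (ii) can be met for every $\Lambda>1$ and $b>0$ by taking $a-b$ small.

### 3.2 The minimax rate

Fix $a,b,M,\eta$ and a finite $\mathcal G$, with $0<\Delta\le b$. Let $\mathcal M$ consist of the models that satisfy Assumption 1 and the following conditions:

- $\theta_{ij}\ge b-\Delta$ whenever $C_i\ne C_j$;
- $\pi_t\ge2\eta$ for all $t$;
- for all $t$ but at most one, some $g\in\mathcal G$ has $E[g(X)\{\mathbb I(C=t)-\Lambda\mathbb I(C\ne t)\}]\ge2\eta$.

The lower bound needs a mild nondegeneracy condition.

**Assumption 3.** *We have $\eta<1/(2K)$. There are points $x_0,\dots,x_K$, a constant $c_0>0$, and functions $f_0,\dots,f_K\in\mathcal F$ and $g_1,\dots,g_K\in\mathcal G$ such that $f_t(x_s)=c_0\mathbb I(s=t)$ for $s,t\ge0$ and $g_t(x_s)=\mathbb I(s=t)$ for $s,t\ge1$.*

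**Theorem 2.** *Let $1\le d=o(\log n)$, let $\mathcal F$ be learnable, and let Assumption 3 hold. Then*
$$\inf_{\hat P}\sup_{\mathcal M}E\,\ell_{\mathcal F}(\hat P)=\Big(1-\frac1\Lambda\Big)^{(1/2+o(1))D_n}.\tag{3.1}$$
*The upper bound does not need Assumption 3. It is attained by the sharp version of Algorithm 1, which uses $a,b,M,\eta,\mathcal G$. Given $\mathcal Q$ and $h_k$, its labels take $n^{1+o(1)}$ expected arithmetic operations.*

To first order, $D_n$ is the largest degree in the network. For $d=1$, the rate is
$$\exp\Big\{-\Big(\frac12\log\frac{M-b}{M-a}+o(1)\Big)\frac{\log n}{\log\log n}\Big\}.$$
This is faster than every power of $1/\log n$ and slower than every power of $1/n$. Thus an arbitrarily small uniform misspecification of a planted partition model rules out polynomial rates. The leading exponent does not depend on $K$, on the dimension $p$, or on the smoothness of $\mathcal F$.

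### 3.3 Optimality of community detection

Write $\operatorname{err}(\hat C)=\min_\rho n^{-1}\sum_i\mathbb I\{\hat C_i\ne\rho(C_i)\}$.

**Proposition 3.** *Use the labels of Proposition 2. Let $\Pi,\Pi_0$ be random distributions on $[K]^R$ that are jointly independent of $Y$ given $\mathcal A$, with $\Pi$ invariant under relabeling. Then the Gibbs rule satisfies*
$$E\operatorname{err}(\hat C)\le E\int\frac1n\sum_{i\in R}\mathbb I(c_i\ne C_i)\,d\Pi_0(c)+3\epsilon+\frac{B^2E\,\mathrm{KL}(\Pi_0\|\Pi)}{\epsilon n}+P(\text{the design is not regular}).$$

In a *graphon model*, $Z_i=(X_i,C_i,\xi_i)$ are i.i.d. with latent $\xi_i\in[0,1]$, and $\theta_{ij}=W(Z_i,Z_j)$. Neither $W$ nor the law of $Z_i$ depends on $n$. Let $\mathcal R_n^*(m)$ be the smallest expected misclassification proportion, up to relabeling, on nodes $1,\dots,m$. The minimum is over all rules that know the model and observe the covariates and induced network of these nodes.

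**Theorem 3.** *Let $d=1$. For every graphon model satisfying Assumptions 1 and 2, and every $\gamma\in(0,1)$, Algorithm 2 satisfies*
$$\limsup_{n\to\infty}\big\{E\operatorname{err}(\hat C)-\mathcal R_n^*(\lfloor\gamma n\rfloor)\big\}\le0.$$

The oracle may use the global structure of the network and unlimited computation. If its limiting risk exists and is continuous at $\gamma=1$, Algorithm 2 attains the Bayes risk of the full network. We do not claim that Algorithm 2 runs in polynomial time.

## 4. Connection with other methods

Let $K=2$ and let $\phi$ be the feature map of a Gaussian kernel. Write $\mu_t=E[\phi(X)\mid C=t]$, and let $\Sigma_\phi$ be the covariance operator of $\phi(X)$. For a fixed $\lambda_0>0$, the regularized KDA direction is the span of $(\Sigma_\phi+\lambda_0I)^{-1}(\mu_1-\mu_2)$.

### 4.1 Connection with kernel discriminant analysis

**Corollary 1.** *Take the conditions of Theorem 2, with $\mathcal F$ the RKHS unit ball together with the constant $1$. Restrict $\mathcal M$ by $\|\mu_1-\mu_2\|\ge\eta'$, where $0<\eta'<\|\phi(x_1)-\phi(x_2)\|$. The minimax expected sine of the angle to the KDA direction is then given by the right side of (3.1).*

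### 4.2 Relation to Net-NDR

**Proposition 4.** *Let $0<M-a\le b$. For every $m$, there are two models satisfying Assumptions 1 and 2 that have different KDA directions, but the same law of covariates and edges on any $m$ nodes.*

The population objective of Net-NDR depends only on the law of $(w_{12},X_1,X_2)$. Its equivalence with KDA therefore does not extend from block models to all homophilous networks, for any transformation of the edge weights. The same holds for any method whose target is determined by subnetworks of bounded size.

## Supplementary Materials

### S1. Proof of Proposition 1

Let $g$ satisfy the margin condition for community $t$. Put $f_0=g$ and $f_{l+1}=f_l\Theta f_l$. Write
$$I_l=\langle f_le_t\rangle,\qquad O_l=\langle f_l(1-e_t)\rangle,\qquad y_l=O_l/I_l.$$
Then $I_0\ge\eta$ and $1-\Lambda y_0\ge\eta$.

Let $v=\langle f_le_t\,\Theta(f_l(1-e_t))\rangle$, so that $v\le bI_lO_l$. Since $\Theta$ is symmetric, the same cross term appears in both of the bounds
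$$I_{l+1}\ge aI_l^2+v,\qquad O_{l+1}\le MO_l^2+v.$$
Suppose $y_l\le y_0$. Since $y_0<1/\Lambda\le a/M\le1$, we have $MO_l^2\le aI_l^2$. Hence $(MO_l^2+v)/(aI_l^2+v)$ is nondecreasing in $v$, and
$$y_{l+1}\le y_l\frac{My_l+b}{a+by_l}=y_l\Big\{1-\frac{(a-b)(1-\Lambda y_l)}{a+by_l}\Big\}\le y_l(1-\eta^3/2).$$
By induction, $y_l\le\eta^2/2$ for some $l$ depending only on $\eta$. Also $I_l\ge\eta^{2^{l+1}-1}$.

Now $\Theta f_l\ge aI_l$ on community $t$, while $\Theta f_l\le(b+My_l)I_l$ elsewhere. The gap is at least $\gamma_0=\eta^{2^{l+1}}/2$. Moreover, $0\le\Theta f_l\le\eta^{-2^l}$ for every starting function in $\mathcal G$.

Cut $[0,\eta^{-2^l}]$ into finitely many intervals of length at most $\gamma_0/2$. For each interval, take a polynomial $h$ that maps the whole range into $[0,1]$, and is within $\epsilon'/K$ of $0$ to the left of the interval and of $1$ to its right. A Bernstein polynomial of a ramp function suffices. One of the intervals lies in the gap, so one of the finitely many tree polynomials $h(\Theta f_l)$ is uniformly within $\epsilon'/K$ of $e_t$.

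For each choice $p_1,\dots,p_{K-1}$ of these tree polynomials, put $p_K=1$ and $q_t=p_t\prod_{s<t}(1-p_s)$. The resulting tuples form $\mathcal Q$. They are simplex-valued, and placing the exceptional community last gives $q^*$. ∎

### S2. Proof of Proposition 2

Fix a regular design. Let $\bar N_T(i)$ be $N_T(i)$ with each root edge $w_{ij}$ replaced by $d\theta_{ij}/n$. For $i\in R$, it equals $E\{N_T(i)\mid\mathcal A\}$.

**Lemma S1.** *Suppose $T$ has $m\le n/2$ non-root vertices, each of degree at most $L$, and root degree $k$. With $\kappa=\kappa(L,\eta,\alpha)$,*
$$EN_T(i)\le\kappa^m,\qquad EN_T(i)^2\le\kappa^m(1\vee k/d)^k,\qquad E\{\bar N_T(i)-F_T(i)\}^2\le\kappa^m/n.$$

*Proof.* A given injection meets the split and color requirements with probability $\alpha^mm!/m^m$. Thus $EN_T(i)=E\bar N_T(i)$ is the part of $F_T(i)$ coming from injective maps. It is at most $\eta^{-m}$, and it differs from $F_T(i)$ by at most $\eta^{-m}(m+1)^2/n$.

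Expand $N_T(i)^2$ over pairs of injections. Their common nodes and common edges form a forest containing the root. Suppose this forest has $s$ non-root vertices, $u$ edges, $k_0$ edges at the root, and $z$ components avoiding the root. Then $s=u+z$.

There are at most $n^{2m-s}$ pairs with a given overlap pattern, and each involves $2m-u$ distinct edges. Since $m^m/m!\le3^m$, the pattern contributes at most
$$\kappa^md^{-2m}n^{2m-s}(d/n)^{2m-u}\le\kappa^md^{-k_0}n^{-z}.$$

A pattern is a root-preserving isomorphism between two subforests of $T$. There are at most $16^m$ choices of the subforests. There are $k_0!$ ways to match the neighbors of the root, and at most $m^z$ ways to place one vertex of each other component. Each remaining vertex has at most $L$ possible images once a neighbor has been placed. Therefore
$$EN_T(i)^2\le\kappa^m\sum_{k_0\le k}\sum_{z\ge0}k_0!\,d^{-k_0}(m/n)^z,$$
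which gives the second bound.

In $\bar N_T(i)$ the root edges are deterministic, so the same count applies with $k_0=0$. Pairs with no common non-root node give independent terms, and all other pairs have $z\ge1$. As all terms are nonnegative, $\operatorname{Var}\bar N_T(i)\le\kappa^m\sum_{z\ge1}(m/n)^z$. This gives the third bound. ∎

**Lemma S2.** *For sufficiently small $\epsilon'$, there is an event in $\mathcal A$ of probability $1-O(1/n)$ on which, for some $\rho$,*
$$\sum_t\langle|\hat q_{\rho(t)}-e_t|\rangle+\sum_t|\hat m_{\rho(t)}-\langle e_t\rangle|\le\kappa(\eta,K)\sqrt{\epsilon'}.$$

*Proof.* In Step 1, write $N_T=(N_T-\bar N_T)+(\bar N_T-F_T)+F_T$. Given the split, the colors and the edges inside $A_1$, the first terms are independent and centered over $i\in A_2$. The second terms are controlled by Lemma S1, and the third involve only independent sampling of nodes. So each estimated average has mean squared error $O(1/n)$. With probability $1-O(1/n)$, all the finitely many estimates of $H$ and of the masses are accurate to $\epsilon'$. We work on this event.

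Let $e=(e_1,\dots,e_K)$. By (2.1), $V(e,q)\ge aU(e,q)$ and $V(q,e)\le bU(q,e)$. Thus
$$H(e,q)\ge(a-b)U(e,q)U(q,e)\ge0.$$
The function $H$ is antisymmetric and invariant under relabeling. It is Lipschitz in the supremum norm, with a constant depending only on $\eta$ and $K$.

The candidate $q^*$ qualifies in Step 2 and has score at least $-\kappa\epsilon'$. Hence $\hat H(\hat q,q^*)\ge-\kappa\epsilon'$, and so $H(e,\hat q)\le\kappa\epsilon'$. It follows that one of $U(e,\hat q)$ and $U(\hat q,e)$ is at most $\kappa\sqrt{\epsilon'}$.

The matrix $m_{ts}=\langle e_t\hat q_s\rangle$ has total mass one, and all its row and column sums are at least $\eta/4$. We have
$$U(e,\hat q)=\sum_t\Big\{\Big(\sum_sm_{ts}\Big)^2-\sum_sm_{ts}^2\Big\}\ge\frac\eta4\Big(1-\sum_t\max_sm_{ts}\Big).$$
The transposed inequality holds for $U(\hat q,e)$. So some $K$ entries carry mass at least $1-\kappa\sqrt{\epsilon'}$. For small $\epsilon'$ they must meet every row and every column, and they therefore define a permutation $\rho$. Finally, $\sum_t\langle|\hat q_{\rho(t)}-e_t|\rangle=2(1-\sum_tm_{t\rho(t)})$, and the bound on the masses follows. ∎

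Clipping a variable $Y$ at $B$ changes it by at most $Y^2/B$. By the two lemmas, the left side in Proposition 2 is at most
$$2\alpha+\kappa(\eta,K)\sqrt{\epsilon'}+\kappa'(n^{-1/2}+B^{-1}),$$
where $\kappa'$ does not depend on $B$, $n$, $d$ or the design. Choose $\epsilon'$, then $B$, then $n_0$. ∎

### S3. Upper bounds in Theorems 1 and 2

Decompose
$$Y_{i\rho(t)}=\{Y_{i\rho(t)}-E(Y_{i\rho(t)}\mid\mathcal A)\}+\{E(Y_{i\rho(t)}\mid\mathcal A)-e_t(i)\}+e_t(i).$$
This splits the error into noise, bias and sampling terms. By symmetrization and (2.2), the sampling term is $O(n^{-\beta})$ in expectation, uniformly over $\mathcal F$.

For the noise, fix a regular design and set $Y_{it}=0$ outside $R$. Suppose $E|Y_{it}|\le u$ and $EY_{it}^2\le v$, with $u,v\ge1$. Symmetrize given $\mathcal A$, and write $|Y_{it}|=\int_0^\infty\mathbb I(|Y_{it}|>y)\,dy$. By (2.2) and the inequalities of Jensen and Markov, the expected supremum of the noise term is at most
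$$\frac\kappa n\int_0^\infty\Big\{n\min\Big(\frac uy,\frac v{y^2}\Big)\Big\}^{1-\beta}dy\le\kappa u(v/n)^\beta.\tag{S.1}$$
The last step splits the integral at $y=v$.

*Proof of Theorem 1(i).* For each non-exceptional $t$, martingale convergence gives a dyadic cube whose indicator $g$ satisfies $E[g(X)\{\mathbb I(C=t)-\Lambda\mathbb I(C\ne t)\}]>0$. Hence there is $j_0$ such that, with probability tending to one, the design is regular at all levels $j\ge j_0$. At level $J_n$, the bias is $O(1/J_n)$ by Proposition 2. The bound (S.1) tends to zero with $u=B_{J_n}$ and $v=u^2$. ∎

For $0<x<1$, let $\mathcal E_k(x)$ be the least uniform error in approximating $\operatorname{sgn}$ on $[-1,-x]\cup[x,1]$ by a polynomial of degree at most $k$. Theorem 1 of Eremenko and Yuditskii (2007) states that
$$\sqrt m\Big(\frac{1+x}{1-x}\Big)^m\mathcal E_{2m+1}(x)\to\frac{1-x}{\sqrt{\pi x}}.$$
By monotonicity in $k$,
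$$\mathcal E_k(x)=\Big(\frac{1-x}{1+x}\Big)^{k/2+o(k)}.\tag{S.2}$$
At $x^*=\delta/(\delta+\Delta)$, the base equals $1-1/\Lambda$. Note also that $1\le d=o(\log n)$ implies $D_n/d\to\infty$ and $D_n=o(\log n)$.

*Upper bound in Theorem 2.* Take $\alpha=1/4$, and decrease $\eta$ if necessary so that $a-b\ge\eta$ and $M\le1/\eta$. By Hoeffding's inequality, the design is regular except with exponentially small probability.

The value $\Theta e_t(i)/\langle e_t\rangle$ lies in $[a,M]$ if $C_i=t$, and in $[b-\Delta,b]$ otherwise. Also $\|\Theta f\|_\infty\le M\langle|f|\rangle$. So for small enough $\epsilon'$, on the event of Lemma S2, the vector $\Theta\hat q_{\rho(t)}/\hat m_{\rho(t)}$ is *uniformly* within $\zeta$ of $\Theta e_t/\langle e_t\rangle$. Consequently
$$\|h_k(\Theta\hat q_{\rho(t)}/\hat m_{\rho(t)})-e_t\|_\infty\le\mathcal E_k(x_\zeta),\qquad x_\zeta=\frac{\delta-\zeta}{\delta+\Delta+\zeta}.$$

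Since $|h_k|\le2$ on a fixed interval, its coefficients are at most $\kappa^k$ in absolute value. Over all candidates, the expansions in Step 3 therefore involve at most $\kappa^k$ trees, with coefficients bounded by $\kappa^k$. Each tree has $O(k)$ vertices, root degree at most $k$, and bounded non-root degrees.

Because $\kappa^k=n^{o(1)}$, Lemma S1 allows
$$u=n^{o(1)},\qquad v=\kappa^k(D_n/d)^k\le n^{1-\tau+o(1)}$$
in (S.1). It also shows that replacing $\bar N_T$ by $F_T$ changes the expected bias by at most $n^{-1/2+o(1)}$. Thus, uniformly over $\mathcal M$,
$$E\ell_{\mathcal F}(\hat P)\le2\mathcal E_k(x_\zeta)+n^{-\tau\beta+o(1)}.$$
The second term is negligible, since $D_n=o(\log n)$. Apply (S.2) and let $\tau,\zeta\to0$ sufficiently slowly.

Dynamic programming over color subsets computes all $N_T(i)$, $i\notin A_1$, in $O(3^mm(n+\sum w_{ij}))$ operations. With $m=O(k)=o(\log n)$, this gives the stated cost. ∎

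### S4. Proof of Theorem 1(ii)

Put $u=\Lambda/(1+\Lambda)$ and $r=b+(a-b)u$. In model $y\in\{0,1\}$, let $X$ be uniform on $\{0,1\}$, and call a node *informative* if $X=y$. Let $P(C=1\mid X)$ equal $u$ for informative nodes and $1/2$ for the others.

Set $\psi_i=1$ if $C_i=1$. If $C_i=2$, set $\psi_i=-\Lambda$ for informative nodes and $\psi_i=-1$ otherwise. Then $E(\psi_i\mid X_i)=0$. Define
$$\theta_{ij}=r+(a-b)\chi_{ij}\psi_i\psi_j,$$
where $\chi_{ij}=1-u$ if both nodes are informative, and $\chi_{ij}=u$ otherwise.

The within-community values are $a$, $r+(a-b)u$ and $M$. The between-community values are $b$ and $b-u\Delta$. Thus (2.1) holds, and informative nodes have odds exactly $\Lambda$. The pair of probabilities $P(X=0,C=t)$, $t=1,2$, is $\{u/2,(1-u)/2\}$ in one model and $\{1/4,1/4\}$ in the other.

Let $\mathbb P_y$ be the law of the data in model $y$. Let $\mathbb Q$ have the same covariates and an independent Erdős–Rényi graph with edge probability $r/n$. Draw a second set of labels $C'$, independent of $C$ given $X$, with corresponding matrix $\theta'$. Then
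$$E_{\mathbb Q}\Big(\frac{d\mathbb P_y}{d\mathbb Q}\Big)^2=E\prod_{i<j}\Big\{1+\frac{(\theta_{ij}-r)(\theta'_{ij}-r)}{nr(1-r/n)}\Big\}.$$
The numerator is a symmetric kernel on the eight states $(X,C,C')$. It has mean zero in each argument, is nonnegative on the diagonal, and is bounded in absolute value by $(M-b)^2$.

Let $\sqrt n\,G$ be the $\ell_1$ distance between the vector of state counts and its mean. The sum of the kernel over $i<j$ is then at most $(M-b)^2nG^2/2$. Since $2r>a+b$, the second moment is at most $E\exp(G^2/20)$ for large $n$.

Hoeffding's inequality and a union bound over sign vectors give $P(G>x)\le2^8e^{-x^2/2}$. Hence
$$E\exp(G^2/20)\le2^{0.8}/0.9<1.94.$$
It follows that $\mathrm{TV}(\mathbb P_y,\mathbb Q)\le\sqrt{0.94}/2$, so $\mathrm{TV}(\mathbb P_0,\mathbb P_1)<0.97$. An estimator consistent under both models would force this distance to tend to one. ∎

### S5. Lower bound in Theorem 2, and proofs for Section 4

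Let $\mathcal U=\{x:\delta\le|x|\le\delta+\Delta\}$ and $\mathcal E=\mathcal E_k(x^*)$. By the Hahn–Banach theorem, there is a signed measure $\mu$ on $\mathcal U$ of total variation one that annihilates polynomials of degree at most $k$ and has $\int\operatorname{sgn}d\mu=\mathcal E$.

Let $\nu_\pm$ be $\mu^\pm$ plus the reflection of $\mu^\mp$. These are probability measures with equal moments up to order $k$, and
$$\nu_\pm(0,\infty)=(1\pm\mathcal E)/2.$$
By the Weierstrass theorem, fix an odd polynomial $S$ that maps $[\delta,\delta+\Delta]$ into $[\sqrt\delta,\sqrt{\delta+\Delta}]$. Its degree $L$ does not depend on $k$.

Define two models, indexed by $\pm$, as follows. For each $t\in[K]$, with probability $(1-\omega)/K$ a node is a *$t$-anchor*, with $X=x_t$ and $C=t$. With probability $\omega$ it is *ambiguous*: it has $X=x_0$ and a latent $\xi\sim\nu_\pm$, with $C=1$ if $\xi>0$ and $C=2$ otherwise. The intensities are:

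| Pair of nodes | $\theta_{ij}$ |
|---|---|
| Two anchors | $a$ if their labels agree, otherwise $b$ |
| Ambiguous node and 1-anchor | $\theta_0+\xi$ |
| Ambiguous node and 2-anchor | $\theta_0-\xi$ |
| Ambiguous node and any other anchor | $b$ |
| Two ambiguous nodes | $\theta_0+S(\xi)S(\xi')$ |

For small $\omega$, both models belong to $\mathcal M$. By Assumption 3, their targets are at distance at least $c_0\omega\mathcal E$ under every relabeling.

Generate the network in two stages. First draw an independent Erdős–Rényi graph $G_0$ with edge probability $Md/n$. Then retain each of its edges with probability $\theta_{ij}/M$.

Given $X$, $G_0$ and the latent variables, the probability of any retained graph is a polynomial in the $\xi_i$. Its degree in $\xi_i$ is at most
$$d_i^*=\#\{\text{anchor neighbors of } i\text{ in }G_0\}+L\,\#\{\text{ambiguous neighbors of } i\text{ in }G_0\}.$$
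If $\max_id_i^*\le k$, moment matching makes the two laws of the network given $(X,G_0)$ *identical*. Since $(X,G_0)$ has the same law in both models, the total variation distance between the data laws is at most $P(\max_id_i^*>k)$.

Fix $\tau>0$, and take $k=\lceil(1+\tau)D_n\rceil$, $y=D_n/d$ and $\omega=y^{-L}$. Then
$$Ey^{d_i^*}\le\exp\{Md(y+\omega y^L)\}\le e^{2MD_n}.$$
Therefore
$$P(\max_id_i^*>k)\le ne^{2MD_n}y^{-k}\le n^{-\tau+o(1)}.$$
Le Cam's two-point bound gives minimax risk at least $(1/4-o(1))c_0\omega\mathcal E$. Since $\omega\ge D_n^{-L}=e^{-o(D_n)}$, the lower bound follows from (S.2) on letting $\tau\downarrow0$. ∎

*Proof of Corollary 1.* The estimator $\hat P$ estimates $\pi_t$ and $\pi_t\mu_t$ at rate (3.1), and the sample covariance estimates $\Sigma_\phi$ at rate $n^{-1/2}$. The KDA direction is a locally Lipschitz function of these quantities, uniformly over the class. This gives the upper bound.

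The two models above share $\Sigma_\phi$, and they belong to the restricted class for large $n$. With $\phi_s=\phi(x_s)$, a direct calculation gives
$$\mu_1-\mu_2\ \propto\ (\phi_1-\phi_2)\mp\omega\mathcal E(\phi_1+\phi_2-2\phi_0).\tag{S.3}$$
The three feature vectors are linearly independent, and $\Sigma_\phi+\lambda_0I$ has bounded condition number. So the angle between the two directions is at least a constant times $\omega\mathcal E$, and the two-point bound applies. ∎

*Proof of Proposition 4.* Use the same construction with $\omega=1/2$ and $k=Lm$. The anchors ensure Assumption 2. The probability of a given network on $m$ nodes is a polynomial of degree at most $k$ in each $\xi_i$, so the two $m$-node laws agree. Since $\mathcal E>0$, the directions differ by (S.3). ∎

### S6. Proofs of Proposition 3 and Theorem 3

*Proof of Proposition 3.* Fix a regular design, and put $\lambda=\epsilon/B^2$. Let $\hat\Gamma(c)=\sum_{i\in R}Y_{ic_i}$ and $\Gamma(c)=E\{\hat\Gamma(c)\mid\mathcal A\}$. Write $\hat\Pi$ for the Gibbs distribution. Let $\Pi_1$ be $\Pi_0$ relabeled by the permutation $\rho$ of Proposition 2. By invariance, $\mathrm{KL}(\Pi_1\|\Pi)=\mathrm{KL}(\Pi_0\|\Pi)$.

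The variational formula for relative entropy gives
$$\lambda\int\hat\Gamma\,d\hat\Pi-\mathrm{KL}(\hat\Pi\|\Pi)\ge\lambda\int\hat\Gamma\,d\Pi_1-\mathrm{KL}(\Pi_0\|\Pi),$$
$$\lambda\int(\hat\Gamma-\Gamma)\,d\hat\Pi-\mathrm{KL}(\hat\Pi\|\Pi)\le\log\int e^{\lambda(\hat\Gamma-\Gamma)}d\Pi.$$
By Jensen's inequality, conditional independence and Hoeffding's lemma, the last expression has mean at most $\lambda^2B^2n/2$. Subtracting the two inequalities,
$$E\Gamma(\hat C)\ge E\int\Gamma\,d\Pi_1-\frac{E\,\mathrm{KL}(\Pi_0\|\Pi)}\lambda-\frac{\epsilon n}2.$$
Uniformly in $c$, the value $\Gamma(c)$ differs from $\sum_{i\in R}\mathbb I\{c_i=\rho(C_i)\}$ by at most the double sum in Proposition 2. Use this on both sides and count all nodes outside $R$ as errors. This costs at most $2\epsilon n$ in expectation. For irregular designs, bound the error by one. ∎

*Proof of Theorem 3.* We have $|R'|/n\to1$ in probability. The subnetwork on $R'$ satisfies Assumption 1 with $a,b,M$ multiplied by $|R'|/n$, which leaves $\Lambda$ unchanged. Put $m=\lfloor\gamma n\rfloor$.

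Fix $j$ so large that, with probability tending to one, this subnetwork is regular at level $j$ and its output set $R$ has at least $m$ nodes. The set $R$ is independent of the data. In Steps 1 and 2 we condition on such an $R$.

*Step 1: the mixture $Q$ approximates the model.* Fix $\epsilon_0>0$. By $L^2$ approximation, there are a finite partition of the space of $Z$ into types, refining the labels, and a rational step kernel $W'\ge\epsilon_0$ with $E(W-W')^2\le4\epsilon_0^2$.

Mix the true type probabilities given $X$ with a small multiple of the uniform distribution, and apply martingale convergence. This gives positive rational dyadic step probabilities whose expected divergence from the true ones is at most $\epsilon_0$. Together with $W'$, they define some $Q_l$.

For large $n$,
$$\mathrm{KL}\{\mathrm{Ber}(W/n)\,\|\,\mathrm{Ber}(W'/n)\}\le\frac{2(W-W')^2}{n\epsilon_0}.$$
Sum over nodes and pairs, discard the types, and use $Q\ge2^{-l}Q_l$. The expected divergence between the true law of $(C_R,w_R)$ given $X_R$ and $Q$ is then at most $5\epsilon_0n+l\log2$. Since $\epsilon_0$ is arbitrary, the chain rule yields
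$$E\,\mathrm{KL}\{P(C_R\mid X_R,w_R)\,\|\,Q(C_R\mid X_R,w_R)\}=o(n).\tag{S.4}$$

*Step 2: a comparison distribution.* Draw $j$ independent uniform ordered samples of $m$ distinct nodes from $R$, and run the optimal oracle rule on each. Let $\Xi$ record the samples and the $j$ permutations that best align the outputs with the truth.

Give each node its aligned output from the first sample that contains it. This labeling is a function of $(X_R,w_R,\Xi)$. Its expected error proportion on $R$ is at most $\mathcal R_n^*(m)+(1-m/n)^j$. The nodewise posterior mode given $(X_R,w_R,\Xi)$ does at least as well.

Let $\Pi_0$ be the law of the plurality vote of $j$ independent draws from $P(C_R\mid X_R,w_R,\Xi)$. At each node, the vote frequencies have expected supremum distance at most $j^{-1/2}$ from the posterior probabilities. So voting adds at most $2j^{-1/2}$ to the error of the mode.

The samples are independent of the data and labels, so $I(C_R;\Xi\mid X_R,w_R)\le j\log K!$. By data processing and (S.4),
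$$E\,\mathrm{KL}(\Pi_0\|\Pi_j)\le j\{o(n)+j\log K!\}+\log K!=o(n).$$
Both $\Pi_0$ and $\Pi_j$ are functions of $(C_R,X_R,w_R)$ and independent randomness. Proposition 3 therefore applies and gives
$$\limsup_n\{E\operatorname{err}(\hat C^{(j)})-\mathcal R_n^*(m)\}\le3/j+2/\sqrt j+(1-\gamma)^j.\tag{S.5}$$

*Step 3: selection of the level.* Apply Proposition 3 to the last step of Algorithm 2, with $\Pi_0$ the point mass at the best relabeling of $\hat C^{(j)}$. The divergence is at most $\log(J_nK!)$. The additional error is at most
$$\frac3{J_n}+\frac{J_nB_{J_n}^2\log(J_nK!)}n+o(1)\to0.$$
Thus (S.5) also holds for $\hat C$. Let $j\to\infty$. ∎

## References

Allman, E. S., C. Matias, and J. A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *The Annals of Statistics* 37, 3099–3132.

Alon, N., R. Yuster, and U. Zwick (1995). Color-coding. *Journal of the ACM* 42, 844–856.

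Bhaskara, A., A. V. Jha, M. Kapralov, N. S. Manoj, D. Mazzali, and W. Wrzos-Kaminska (2024). On the robustness of spectral algorithms for semirandom stochastic block models. arXiv:2412.14315.

Bickel, P. J., A. Chen, and E. Levina (2011). The method of moments and degree distributions for network models. *The Annals of Statistics* 39, 2280–2301.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'IHP Probabilités et Statistiques* 42, 273–325.

Blum, A. and T. Mitchell (1998). Combining labeled and unlabeled data with co-training. In *Proceedings of COLT*, 92–100.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics* 39, 1012–1041.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics.

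Eremenko, A. and P. Yuditskii (2007). Uniform approximation of sgn x by polynomials and entire functions. *Journal d'Analyse Mathématique* 101, 313–324.

Feige, U. and J. Kilian (2001). Heuristics for semirandom graph problems. *Journal of Computer and System Sciences* 63, 639–671.

Guédon, O. and R. Vershynin (2016). Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields* 165, 1025–1049.

Hall, P. and X.-H. Zhou (2003). Nonparametric estimation of component distributions in a multivariate mixture. *The Annals of Statistics* 31, 201–224.

Le Minh, T. (2026). Learning from multiple networks at the community recovery boundary. arXiv:2612.46457.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Liu, A. and A. Moitra (2022). Minimax rates for robust community detection. arXiv:2207.11903.

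Lu, C. and S. Sen (2023). Contextual stochastic block model: sharp thresholds and contiguity. *Journal of Machine Learning Research* 24.

Mossel, E., J. Neeman, and A. Sly (2015). Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields* 162, 431–461.

Natarajan, N., I. S. Dhillon, P. Ravikumar, and A. Tewari (2013). Learning with noisy labels. In *Advances in Neural Information Processing Systems* 26.

Pavan, M. and M. Pelillo (2007). Dominant sets and pairwise clustering. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 29, 167–172.

Scott, C., G. Blanchard, and G. Handy (2013). Classification with asymmetric label noise: consistency and maximal denoising. In *Proceedings of COLT*, 489–511.

Wang, Z., S. Zheng, and J. Zhao (in press). Nonlinear analysis of nodal covariates in networks: dimension reduction and clustering. *Statistica Sinica*. doi:10.5705/ss.202025.0362.

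Yan, B. and P. Sarkar (2021). Covariate regularized community detection in sparse graphs. *Journal of the American Statistical Association* 116, 734–745.

Yang, Y. and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics* 27, 1564–1599.

Zhao, J., X. Liu, H. Wang, and C. Leng (2022). Dimension reduction for covariates in network data. *Biometrika* 109, 85–102.
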